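# Weak limits and relaxation of merit functions for infinite-dimensional SOCCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Kanzow–Kleinmichel function $\Phi_t$, $t\in[0,2)$, of the second-order cone in an infinite-dimensional Hilbert space behaves along weakly convergent sequences. The weak limits of its values are exactly the values of its smoothing functions. Consequently, the weak sequential closure of the complementarity set is obtained by adjoining the solutions of the central path equation. Moreover, the weak sequential relaxation of $\Psi_t=\|\Phi_t\|^2$ is the minimum of the smoothed merit functions, and it is continuously differentiable if and only if $t\ge 1/2$. For $t\in(0,2)$, we characterize the bounded linear operators $M$ such that $x\mapsto\Psi_t(x,Mx+q)$ is weakly sequentially lower semicontinuous for every $q$. For affine problems, we also find all weak limits of sequences along which the merit function tends to zero.

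**Key words:** Hilbert space, second-order cone, merit function, weak lower semicontinuity, smoothing function, central path.

## 1 Introduction

Let $\mathcal H$ be an infinite-dimensional real Hilbert space with a fixed unit vector $e$, and let
$$\mathbb K=\{x'+\lambda e \mid x'\perp e,\ \lambda\ge\|x'\|\}$$
be the associated second-order (Lorentz) cone. Given $T:\mathcal H\to\mathcal H$, the second-order cone complementarity problem (SOCCP), denoted by $\mathrm{CP}(\mathbb K,T)$, asks for a point $x$ such that $(x,T(x))$ belongs to
$$\mathcal C:=\{(x,y)\in\mathbb K\times\mathbb K\mid \langle x,y\rangle=0\}.$$

In finite dimensions, smooth merit functions for this problem were developed in [2, 3] and smoothing functions in [8]. In Hilbert spaces, interior point methods were studied in [7] and unique solvability in [12]. The work closest to ours is that of Chiang, Pan and Chen [4]. Using the Jordan product $\bullet$, they extended the function of Kanzow and Kleinmichel [9] to $\mathcal H$ by
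$$\Phi_t(x,y):=\left[(x-y)^2+2t\,x\bullet y\right]^{1/2}-(x+y),\qquad \Psi_t:=\|\Phi_t\|^2,\qquad t\in[0,2).$$
For $t>0$ they proved that $\Psi_t$ is smooth, and that the stationary points of $f(x):=\Psi_t(x,T(x))$ solve $\mathrm{CP}(\mathbb K,T)$ when $T$ is smooth and monotone.

These results concern the norm topology. However, a bounded sequence produced by minimizing $f$ is only guaranteed to have weak cluster points. This leads to a question with no finite-dimensional counterpart: *what becomes of $\Phi_t$ and $\Psi_t$ when their arguments converge only weakly?*

Some loss of continuity is expected, since even projections onto convex sets need not be weakly continuous [1]. For the nonnegative cone of $L^2(0,1)$ the loss is complete. Oscillations make every pair of nonnegative functions a weak limit of complementary pairs; see [11] for weak closures of pointwise defined sets. To our knowledge, the corresponding limits have not been determined for $\mathbb K$.

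The answer is given by the smoothing functions
$$\Phi_{t,\delta}(x,y):=\left[(x-y)^2+2t\,x\bullet y+\delta e\right]^{1/2}-(x+y),\qquad\delta\ge0,$$
which for $t=0,1$ are familiar numerical tools [8]. In Section 3 we prove that the possible weak limits of $\Phi_t(x_n,y_n)$, as $(x_n,y_n)\rightharpoonup(x,y)$, are exactly the vectors $\Phi_{t,\delta}(x,y)$. It follows that the weak limits of complementary pairs form the set
$$\mathcal Z:=\{(x,y)\in\mathbb K\times\mathbb K\mid x\bullet y=\nu e\ \text{ for some }\nu\ge0\},$$
which is defined by the central path equation of interior point methods. It also follows that the relaxation of $\Psi_t$ is
$$\overline\Psi_t(x,y):=\min_{\delta\ge0}\|\Phi_{t,\delta}(x,y)\|^2. \tag{1}$$

In Section 4 we show that $\overline\Psi_t$ is smooth exactly when $t\ge1/2$. In Section 5, for $0<t<2$ and $T(x)=Mx+q$, we find a necessary and sufficient condition for $f$ to be weakly lower semicontinuous for every $q$. For self-adjoint $M$, it says that the essential spectrum of $M$ lies in $[\kappa_t^{-1},\kappa_t]$, where
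$$\kappa_t:=\frac{r_t+1}{r_t-1},\qquad r_t:=\sqrt{1+\sqrt{2/t}}. \tag{2}$$
Section 6 describes, for affine $T$, the weak limits of sequences with $f(x_n)\to0$.

Throughout, weak notions are sequential, and "w.l.s.c." means weakly sequentially lower semicontinuous. The *relaxation* of a function is its largest w.l.s.c. minorant (cf. [5]). "Smooth" means continuously Fréchet differentiable, and $D_1,D_2$ denote partial gradients. For a bounded linear operator $M\in\mathcal L(\mathcal H)$, let $\Sigma(M)$ be the set of real $s$ for which there are unit vectors $u_n\rightharpoonup0$ with $Mu_n-su_n\to0$. By projecting and normalizing, such $u_n$ can be taken orthogonal to any given finite set. For self-adjoint $M$, Weyl's criterion identifies $\Sigma(M)$ with the essential spectrum.

## 2 Lorentz cone and smoothing functions

This section collects the facts about $\mathbb K$ and $\Phi_{t,\delta}$ that are needed later. We write $x=x'+\lambda e$ and $y=y'+\mu e$ with $x',y'\perp e$, and set
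$$x\bullet y:=\mu x'+\lambda y'+\langle x,y\rangle e,\qquad Jx:=\lambda e-x',\qquad \det x:=\lambda^2-\|x'\|^2 .$$
The operator $L_xy:=x\bullet y$ is bounded and self-adjoint. The square $x^2=x\bullet x$ lies in $\mathbb K$ and satisfies $\langle x^2,e\rangle=\|x\|^2$ and $\det(x^2)=(\det x)^2$. The cone $\mathbb K$ is self-dual. We write $x\succeq y$ if $x-y\in\mathbb K$, and $x\succ y$ if $x-y\in\operatorname{int}\mathbb K$.

A *frame* is a pair $c_{1,2}=\frac12(e\pm v)$, where $v\perp e$ is a unit vector. Its elements are orthogonal vectors of $\mathbb K$ with $\|c_j\|^2=\frac12$. Every element of $\mathbb K$ has the form $\alpha_1c_1+\alpha_2c_2$ for some frame and some $\alpha_j\ge0$. Its unique square root in $\mathbb K$ is $\sqrt{\alpha_1}\,c_1+\sqrt{\alpha_2}\,c_2$.

For $t\in[0,2)$ we put
$$\theta:=\sqrt{t/2},\qquad a:=\theta(x+y),\qquad b:=\sqrt{1-\theta^2}\,(x-y). \tag{3}$$
Then
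$$Q_t(x,y):=(x-y)^2+2t\,x\bullet y=a^2+b^2=(x+(t-1)y)^2+t(2-t)y^2 . \tag{4}$$
Let $z_\delta=z_\delta(x,y):=(Q_t(x,y)+\delta e)^{1/2}$, so that $\Phi_{t,\delta}(x,y)=z_\delta-x-y$. Note that $z_\delta\in\operatorname{span}\{e,x,y\}$ and $\|z_\delta\|^2=\|z_0\|^2+\delta$. Hence the minimum in (1) is attained, and every minimizer $\delta$ satisfies
$$\sqrt\delta\le\|z_\delta\|\le\|\Phi_t(x,y)\|+\|x+y\|. \tag{5}$$

We use the following two known results.

**Lemma 2.1** ([4, Lemmas 4.1 and 5.1]; see also [8, Prop. 3.4]) *Let $a,b\in\mathcal H$ and $z\succ0$.*

**(a)** *The square root is smooth on $\operatorname{int}\mathbb K$, with differential $\frac12L_z^{-1}$ at $z^2$.*

**(b)** *If $z^2\succ a^2+b^2$, then $L_z^2-L_a^2-L_b^2$ is positive definite.*

**(c)** *If $z^2\succ a^2$, then $z\succ a$.*

**Proposition 2.1** ([4, Prop. 3.1, Theorem 4.2 and Lemma 5.2(a)]) *For $t\in[0,2)$, the zero set of $\Phi_t$ is $\mathcal C$. For $t\in(0,2)$, the function $\Psi_t$ is smooth, and $\langle D_1\Psi_t,D_2\Psi_t\rangle>0$ outside $\mathcal C$.*

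Applying Lemma 2.1(c) to $(z^2+\varepsilon e)^{1/2}$ and letting $\varepsilon\downarrow0$ gives
$$z\succeq0,\quad z^2\succeq a^2\quad\Longrightarrow\quad z\succeq a. \tag{6}$$

The Lipschitz continuity of $(a^2+b^2)^{1/2}$ is known [13]. We need it with constant one.

**Lemma 2.2** *For $\delta\ge0$ and $a,b,\tilde a,\tilde b\in\mathcal H$,*
$$\big\|(a^2+b^2+\delta e)^{1/2}-(\tilde a^2+\tilde b^2+\delta e)^{1/2}\big\|^2\le\|a-\tilde a\|^2+\|b-\tilde b\|^2 .$$
*In particular, $\|\Phi_t(x,y)-\Phi_t(x,\tilde y)\|\le2\|y-\tilde y\|$.*

**Proof.** Let $\delta>0$ and $z=(a^2+b^2+\delta e)^{1/2}$. The differential of $z$ with respect to $(a,b)$ is $R(h,k)=L_z^{-1}(L_ah+L_bk)$. By Lemma 2.1(b), the operator $RR^*=L_z^{-1}(L_a^2+L_b^2)L_z^{-1}$ has norm at most one. The mean value inequality gives the estimate, and the case $\delta=0$ follows by a limit. The last assertion follows from (3). $\square$

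**Lemma 2.3** *Let $t\in[0,2)$ and $\delta\ge0$. Then $\Phi_{t,\delta}(x,y)=0$ if and only if $x,y\in\mathbb K$ and $(4-2t)\,x\bullet y=\delta e$. Hence $\mathcal Z$ is the zero set of $\overline\Psi_t$. Moreover,*
$$\mathcal Z=\mathcal C\cup\{(x,sJx)\mid x\succ0,\ s>0\}.$$

**Proof.** We have $(x+y)^2-Q_t(x,y)=(4-2t)\,x\bullet y$. Thus $\Phi_{t,\delta}(x,y)=0$ means that $x+y\in\mathbb K$ and $(4-2t)\,x\bullet y=\delta e$. In this case $(x+y)^2\succeq(x-y)^2$, so (6) gives $x+y\succeq\pm(x-y)$, that is, $x,y\in\mathbb K$.

The case $\delta=0$ gives $\mathcal C$. If $\delta>0$, then $\lambda,\mu>0$ and $\mu x'+\lambda y'=0$, so $y=sJx$ with $s=\mu/\lambda$. The identity $x\bullet Jx=(\det x)e$ completes the proof. $\square$

## 3 Weak limits of Kanzow–Kleinmichel function

In this section $t\in[0,2)$ is arbitrary. We first show that smoothing $\Phi_t$ has the same effect as moving its arguments in a new orthogonal direction. For given $x,y$ and $\delta$, put
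$$A_\delta:=\langle z_\delta-x-(t-1)y,\,e\rangle,\qquad B_\delta:=\langle z_\delta-y-(t-1)x,\,e\rangle .$$
By (4), the symmetry of $Q_t$ and Lemma 2.1(c), both numbers are positive when $\delta>0$.

**Lemma 3.1** *Let $u$ be a unit vector orthogonal to $e,x,y$.*

**(a)** *For every $(\xi,\eta)\in\mathbb R^2$ there are $\delta\ge0$ and $\gamma\in\mathbb R$ such that*
$$\Phi_t(x+\xi u,y+\eta u)=\Phi_{t,\delta}(x,y)+\gamma u .$$

**(b)** *For $\delta>0$, the equation*
$$\Phi_t(x+\xi u,y+\eta u)=\Phi_{t,\delta}(x,y) \tag{7}$$
*has exactly the two solutions*
$$(\xi,\eta)=\pm\sqrt{\frac{\delta}{(4-2t)A_\delta B_\delta}}\ (B_\delta,-A_\delta).$$

**(c)** *If $t>0$ and $\Phi_t(x,y)\ne0$, then $(0,0)$ is the only solution of (7) for $\delta=0$.*

**Proof.** We have $u^2=e$, and $u\bullet v=\langle v,e\rangle u$ for $v\perp u$. With $\chi:=(\xi-\eta)^2+2t\xi\eta$, this gives
$$Q_t(x+\xi u,y+\eta u)=Q_t(x,y)+\chi e+2\big[\xi(\lambda+(t-1)\mu)+\eta(\mu+(t-1)\lambda)\big]u. \tag{8}$$

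(a) Write the square root of (8) as $z+\beta u$ with $z\perp u$. Then $z\in\mathbb K$. Squaring and comparing the components orthogonal to $u$ yields
$$z^2=Q_t(x,y)+(\chi-\beta^2)e.$$
By Lemma 2.2,
$$\beta^2\le\|z+\beta u-z_0\|^2\le\theta^2(\xi+\eta)^2+(1-\theta^2)(\xi-\eta)^2=\chi .$$
Hence $z=z_\delta$ with $\delta=\chi-\beta^2\ge0$, and we take $\gamma=\beta-\xi-\eta$.

(b) Equation (7) says that $z_\delta+(\xi+\eta)u$ is the square root of (8). From (8),
$$\big(z_\delta+(\xi+\eta)u\big)^2-Q_t(x+\xi u,y+\eta u)=\big(\delta+(4-2t)\xi\eta\big)e+2(A_\delta\xi+B_\delta\eta)u . \tag{9}$$
So, for any $\delta\ge0$, equation (7) is equivalent to
$$(4-2t)\xi\eta=-\delta,\qquad A_\delta\xi+B_\delta\eta=0,\qquad z_\delta+(\xi+\eta)u\in\mathbb K. \tag{10}$$
For $\delta>0$, the first two conditions have exactly the stated solutions. To verify the third, let $v_r:=z_\delta+r(\xi+\eta)u$. Applying (9) to $(r\xi,r\eta)$, we get
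$$v_r^2=Q_t(x+r\xi u,y+r\eta u)+(1-r^2)\delta e\succ0\qquad(0\le r<1).$$
Thus $\det v_r\neq0$ for $0\le r<1$. Since $v_0\succ0$, the segment cannot meet $\partial\mathbb K$ before $r=1$, and so $v_1\in\mathbb K$.

(c) By (10), $\xi\eta=0$. Suppose $\xi\ne0$. Then $\eta=0$ and $A_0=0$. By (4) and (6), the vector $z_0-x-(t-1)y$ lies in $\mathbb K$. It is orthogonal to $e$, so it vanishes. Now (4) gives $y=0$, whence $z_0=x$ and $\Phi_t(x,y)=0$, a contradiction. The case $\eta\ne0$ is symmetric. $\square$

The next lemma says that the square is weakly continuous up to a multiple of $e$.

**Lemma 3.2** *If $v_n\rightharpoonup v$, then $v_n^2-\|v_n-v\|^2e\rightharpoonup v^2$.*

**Proof.** With $h_n=v_n-v$, we have
$$v_n^2-\|h_n\|^2e=v^2+2L_vh_n+2\langle h_n,e\rangle h_n' .$$
The second term on the right tends weakly to zero, and the third tends strongly to zero. $\square$

**Theorem 3.1** *Let $t\in[0,2)$ and $x,y\in\mathcal H$.*

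**(a)** *Suppose that $(x_n,y_n)\rightharpoonup(x,y)$ and $\Phi_{t,\delta_n}(x_n,y_n)\rightharpoonup w$ for a bounded sequence $\delta_n\ge0$, for instance $\delta_n\equiv0$. Then $w=\Phi_{t,\delta}(x,y)$ for some $\delta\ge0$.*

**(b)** *For every $\delta\ge0$ there is a sequence $(x_n,y_n)\rightharpoonup(x,y)$ such that $\Phi_t(x_n,y_n)=\Phi_{t,\delta}(x,y)$ for all $n$.*

**Proof.** (a) We may assume that $\delta_n\to\bar\delta$. Define $a_n,b_n$ from $x_n,y_n$ by (3), and let $v_n:=z_{\delta_n}(x_n,y_n)$. Then $v_n\rightharpoonup v:=w+x+y$, and $v\in\mathbb K$ because $\mathbb K$ is closed and convex. Put
$$\varepsilon_n:=\|a_n-a\|^2+\|b_n-b\|^2-\|v_n-v\|^2 .$$
Applying Lemma 3.2 to the three squares in $v_n^2=a_n^2+b_n^2+\delta_ne$ gives
$$(\delta_n+\varepsilon_n)e\rightharpoonup v^2-a^2-b^2 .$$
Hence $\varepsilon_n$ has a limit $\varepsilon$, and $v^2=Q_t(x,y)+(\bar\delta+\varepsilon)e$. Since $z_{\delta_n}(x,y)\to z_{\bar\delta}(x,y)$ strongly, Lemma 2.2 gives
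$$\varepsilon_n\ge\|v_n-z_{\delta_n}(x,y)\|^2-\|v_n-v\|^2\longrightarrow\|v-z_{\bar\delta}(x,y)\|^2 .$$
Thus $\varepsilon\ge0$, and the assertion holds with $\delta=\bar\delta+\varepsilon$.

(b) For $\delta=0$, use a constant sequence. For $\delta>0$, choose an orthonormal sequence $u_n$ orthogonal to $e,x,y$. The solutions $(\xi,\eta)$ in Lemma 3.1(b) do not depend on $u$, so $(x+\xi u_n,y+\eta u_n)$ is the required sequence. $\square$

**Theorem 3.2** *For every $t\in[0,2)$, the relaxation of $\Psi_t$ is $\overline\Psi_t$. The set of weak limits of sequences in $\mathcal C$ is $\mathcal Z$, and it is weakly sequentially closed.*

**Proof.** Let $(x_n,y_n)\rightharpoonup(x,y)$, and let $\delta_n$ attain the minimum in (1) at $(x_n,y_n)$. By (5), both $\delta_n$ and $\Phi_{t,\delta_n}(x_n,y_n)$ are bounded. Pass to a subsequence that realizes $\liminf\overline\Psi_t(x_n,y_n)$ and along which $\Phi_{t,\delta_n}(x_n,y_n)\rightharpoonup w$. By Theorem 3.1(a),
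$$\liminf\overline\Psi_t(x_n,y_n)\ge\|w\|^2\ge\overline\Psi_t(x,y).$$
So $\overline\Psi_t$ is a w.l.s.c. minorant of $\Psi_t$. By Theorem 3.1(b), every such minorant is at most $\|\Phi_{t,\delta}\|^2$ for each $\delta$. This proves the first assertion.

The description of the weak limits follows from Lemma 2.3 and Theorem 3.1 with $w=0$. Finally, $\mathcal Z$ is weakly sequentially closed because it is the zero set of the nonnegative w.l.s.c. function $\overline\Psi_t$. $\square$

## 4 Smoothness of relaxed merit function

A minimum of smooth functions need not be smooth. For (1), this depends on whether the minimizing parameter is unique.

Write $Q_t(x,y)=\alpha_1c_1+\alpha_2c_2$ in a frame, and let $\sigma_j:=2\langle x+y,c_j\rangle$. Since $z_\delta=\sum_j\sqrt{\alpha_j+\delta}\,c_j$, we have
$$\varphi(\delta):=\|\Phi_{t,\delta}(x,y)\|^2=\Psi_t(x,y)+\delta-\sum_{j=1}^2\sigma_j\big(\sqrt{\alpha_j+\delta}-\sqrt{\alpha_j}\big). \tag{11}$$

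**Lemma 4.1** *If $1/2\le t<2$, the minimum in (1) is attained at exactly one $\delta$.*

**Proof.** If $\sigma_1,\sigma_2>0$, then $\varphi$ is strictly convex. Otherwise, at most one $\sigma_j$ is positive. By (4) and (6), $z_0\succeq\theta(x+y)$, and hence $\theta\sigma_j\le\sqrt{\alpha_j}$. Since $\theta\ge1/2$, it follows that for $\delta>0$,
$$\varphi'(\delta)=1-\frac12\sum_{j=1}^2\frac{\sigma_j}{\sqrt{\alpha_j+\delta}}>1-\frac1{2\theta}\ge0 .$$
In this case $\delta=0$ is the only minimizer. $\square$

**Theorem 4.1** *If $1/2\le t<2$, then $\overline\Psi_t$ is smooth on $\mathcal H\times\mathcal H$, and $\langle D_1\overline\Psi_t,D_2\overline\Psi_t\rangle>0$ outside $\mathcal Z$. If $0\le t<1/2$, there is a point at which $\overline\Psi_t$ is not Gâteaux differentiable.*

**Proof.** We distinguish three cases.

*Case 1: $1/2\le t<2$.* Enlarge $\mathcal H$ to $\mathcal H\oplus\mathbb Ru$ by a new unit vector $u$, keeping the same $e$. For $p=(x,y)\in\mathcal H\times\mathcal H$ and $\omega=(\xi,\eta)\in\mathbb R^2$, define
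$$F(p,\omega):=\Psi_t(x+\xi u,y+\eta u).$$
By Proposition 2.1 in the larger space, $F$ is smooth. It is even in $\omega$, since the reflection $u\mapsto-u$ preserves the inner product and the Jordan product. Lemma 3.1(a) and (b) give
$$\overline\Psi_t(p)=\min_{\omega\in\mathbb R^2}F(p,\omega).$$
The minimizers are the solutions of (7) for the unique $\delta$ of Lemma 4.1. By (10), they satisfy $|\xi\eta|=\delta/(4-2t)$ and $|\xi+\eta|\le\|z_\delta\|$. By (5), they therefore stay bounded when $p$ does.

We claim that $g(p):=\nabla_pF(p,\omega)$ is the same for all minimizers $\omega$. If $\overline\Psi_t(p)>0$, the minimizer is unique up to sign by Lemma 3.1(b) and (c), and the claim follows from evenness. If $\overline\Psi_t(p)=0$, then $\nabla F(p,\omega)=0$ for each minimizer, because $F\ge0$.

We now use Danskin's argument [6]. Let $p_n\to p$, and let $\omega_n$ be a minimizer for $p_n$. Every subsequence has a further subsequence along which $\omega_n\to\omega$, and $\omega$ is a minimizer for $p$. Along it, $g(p_n)\to g(p)$ and
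$$F(p_n,\omega_n)-F(p,\omega_n)\le\overline\Psi_t(p_n)-\overline\Psi_t(p)\le F(p_n,\omega)-F(p,\omega).$$
By the mean value theorem and the continuity of $\nabla F$, both outer terms equal $\langle g(p),p_n-p\rangle+o(\|p_n-p\|)$. Hence $\overline\Psi_t$ is smooth with gradient $g$.

At a minimizer we have $\nabla_\omega F=0$. So the partial gradients of $\Psi_t$ at $(x+\xi u,y+\eta u)$ have no $u$-component, and they equal those of $\overline\Psi_t$ at $p$. The asserted inequality follows from Proposition 2.1.

*Case 2: $0<t<1/2$.* Fix a frame, and let $x=y=\frac12(c_1-\varepsilon c_2)$ with $\varepsilon>0$. Then $(\alpha_1,\alpha_2)=(\theta^2,\theta^2\varepsilon^2)$ and $(\sigma_1,\sigma_2)=(1,-\varepsilon)$. By (11),
$$m(\varepsilon):=\overline\Psi_t(x,y)-\Psi_t(x,y)=\min_{\delta\ge0}\ \delta E(\varepsilon,\delta),$$
where
$$E(\varepsilon,\delta):=1-\frac1{\theta+\sqrt{\theta^2+\delta}}+\frac1{\theta+\sqrt{\theta^2+\delta/\varepsilon^2}} .$$
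We have $E(\varepsilon,0)=1$, and $E>0$ whenever $\varepsilon\ge1$ or $\delta\ge1$. Also, $\partial_\varepsilon E>0$ for $\delta>0$. Since $\theta<1/2$, choosing first $\delta$ and then $\varepsilon$ small makes $E$ negative. Therefore
$$\varepsilon_*:=\sup\{\varepsilon>0\mid E(\varepsilon,\delta)<0\text{ for some }\delta\ge0\}\in(0,1].$$
By continuity, $E(\varepsilon,\cdot)\ge0$ for all $\varepsilon\ge\varepsilon_*$. By compactness, $E(\varepsilon_*,\delta_*)=0$ for some $\delta_*\in[0,1]$, and necessarily $\delta_*>0$.

Thus $m=0$ on $[\varepsilon_*,\infty)$, while $m(\varepsilon)\le\delta_*E(\varepsilon,\delta_*)$ gives
$$\liminf_{\varepsilon\uparrow\varepsilon_*}\frac{m(\varepsilon)-m(\varepsilon_*)}{\varepsilon-\varepsilon_*}\ge\delta_*\,\partial_\varepsilon E(\varepsilon_*,\delta_*)>0 .$$
So $m$ is not differentiable at $\varepsilon_*$. As $\Psi_t$ is smooth, $\overline\Psi_t$ is not differentiable along this line.

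*Case 3: $t=0$.* Directly from (1), $\overline\Psi_0(-e+se,-e-se)=4(1+|s|)^2$, which is not differentiable at $s=0$. $\square$

The argument of [4, Theorem 5.1] now gives a stationary point result for the relaxed function.

**Corollary 4.1** *Let $1/2\le t<2$, and let $T$ be smooth and monotone. Then $x$ is a stationary point of $\overline\Psi_t(\cdot,T(\cdot))$ if and only if $(x,T(x))\in\mathcal Z$, that is, $x$ solves $\mathrm{CP}(\mathbb K,T)$ or lies on its central path.*

**Proof.** At a stationary point, $D_1\overline\Psi_t=-T'(x)^*D_2\overline\Psi_t$. Monotonicity gives $\langle D_1\overline\Psi_t,D_2\overline\Psi_t\rangle\le0$, so $(x,T(x))\in\mathcal Z$. Conversely, such points are global minimizers. $\square$

## 5 Weak lower semicontinuity conditions

Although $\Psi_t$ is not w.l.s.c., its restriction to the graph of $T$ may be. To decide this, we split $\Psi_t$ into a w.l.s.c. function and a quadratic form. In this section $0<t<2$, and
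$$\Theta_t(x,y):=\|z_0(x,y)-\theta(x+y)\|^2,\qquad N_t(x,y):=\|x+y\|^2-r_t^2\|x-y\|^2,$$
where $r_t^2=1+\theta^{-1}$ as in (2).

**Lemma 5.1** *We have $\Psi_t=\theta^{-1}\Theta_t+(1-\theta)^2N_t$, and $\Theta_t$ is w.l.s.c.*

**Proof.** Let $\rho=\theta^{-1}$. Then $\Psi_t=\|z_0-\rho a\|^2$, $\Theta_t=\|z_0-a\|^2$ and $\|z_0\|^2=\|a\|^2+\|b\|^2$. Therefore
$$\Psi_t-\rho\,\Theta_t=(\rho-1)^2\|a\|^2-(\rho-1)\|b\|^2=(1-\theta)^2N_t .$$

Let $(x_n,y_n)\rightharpoonup(x,y)$. Pass to a subsequence that realizes $\liminf\Theta_t(x_n,y_n)$ and along which $z_0(x_n,y_n)$ converges weakly. By Theorem 3.1(a), the limit is $z_\delta(x,y)$ for some $\delta\ge0$. By (6), both $z_\delta-z_0$ and $z_0-a$ lie in $\mathbb K$, so their inner product is nonnegative. Hence
$$\liminf\Theta_t(x_n,y_n)\ge\|z_\delta-a\|^2\ge\|z_0-a\|^2=\Theta_t(x,y).\qquad\square$$

**Remark 5.1** The function $\Theta_t$ is not convex. Regard it as a function of $(a,b)$, and put $z=(a^2+b^2)^{1/2}$ and $w=z-a$. For $z\succ0$, its gradient in $a$ is $-2\,w\bullet L_z^{-1}w$. Since the function vanishes on $\mathbb K\times\{0\}$, convexity would force $w\bullet L_z^{-1}w\in\mathbb K$. Take orthonormal $u_1,u_2\perp e$, and let
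$$z=R\left(e+\tfrac13u_1\right),\qquad w=e+\tfrac13u_1+\tfrac56u_2 .$$
Since $z\bullet w\succ0$, for large $R$ these vectors arise from $a=z-w$ and $b=(2z\bullet w-w^2)^{1/2}$. However,
$$w\bullet L_z^{-1}w=R^{-1}\left(\tfrac{61}{36}e+\tfrac13u_1+\tfrac53u_2\right)\notin\mathbb K .$$

The next result computes the worst loss of semicontinuity that a given weakly null perturbation can cause.

**Proposition 5.1** *Let $0<t<2$ and $(h_n,k_n)\rightharpoonup(0,0)$. Then*
$$\inf_{x,y\in\mathcal H}\Big[\liminf_{n\to\infty}\Psi_t(x+h_n,y+k_n)-\Psi_t(x,y)\Big]=(1-\theta)^2\liminf_{n\to\infty}N_t(h_n,k_n).$$

**Proof.** Since $N_t$ is a continuous quadratic form,
$$N_t(x+h_n,y+k_n)-N_t(x,y)-N_t(h_n,k_n)\to0 .$$
Together with Lemma 5.1, this proves the inequality "$\ge$".

For the reverse inequality, take $x=y=Re$ with $R>0$, so that $\Theta_t(x,y)=0$. It suffices to show that $\sup_n\Theta_t(Re+h_n,Re+k_n)\to0$ as $R\to\infty$. Put
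$$a_n=\theta(2Re+h_n+k_n),\qquad b_n=\sqrt{1-\theta^2}\,(h_n-k_n),\qquad v_n=(a_n^2+b_n^2)^{1/2}.$$
The sequences $h_n,k_n$ are bounded, so for large $R$ we have $a_n\succeq\theta Re$ for all $n$. By (6), $v_n-a_n\succeq0$, and hence $v_n+a_n\succeq2\theta Re$. Therefore
$$\|b_n\|^2=\langle v_n-a_n,v_n+a_n\rangle\ge2\theta R\,\langle v_n-a_n,e\rangle\ge\sqrt2\,\theta R\,\|v_n-a_n\| .$$
Since $b_n$ is bounded and independent of $R$, the required uniform convergence follows. $\square$

**Theorem 5.1** *Let $0<t<2$ and $M\in\mathcal L(\mathcal H)$. The following statements are equivalent.*

**(a)** *The function $x\mapsto\Psi_t(x,Mx+q)$ is w.l.s.c. for every $q\in\mathcal H$.*

**(b)** *The essential spectrum of the self-adjoint operator*
$$G_t:=(I+M)^*(I+M)-\big(1+\sqrt{2/t}\,\big)(I-M)^*(I-M)$$
*is contained in $[0,\infty)$.*

*If $M$ is self-adjoint, they are also equivalent to $\Sigma(M)\subset[\kappa_t^{-1},\kappa_t]$.*

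**Proof.** As $x$ and $q$ vary, $(x,Mx+q)$ runs through $\mathcal H\times\mathcal H$. Also, $N_t(h,Mh)=\langle G_th,h\rangle$. By Proposition 5.1, statement (a) therefore holds if and only if
$$\liminf\langle G_th_n,h_n\rangle\ge0\quad\text{whenever }h_n\rightharpoonup0 .$$
If (b) holds, the negative part of $G_t$ is compact, and this inequality follows. If (b) fails, it is violated by a Weyl sequence for a negative point of $\Sigma(G_t)$.

For self-adjoint $M$, we have $G_t=\pi(M)$ with
$$\pi(s)=(1+s)^2-r_t^2(1-s)^2=(r_t^2-1)(s-\kappa_t^{-1})(\kappa_t-s).$$
The spectral mapping theorem gives $\Sigma(G_t)=\pi(\Sigma(M))$, which proves the last assertion. $\square$

The constant $\kappa_t$ increases from $1$ to $3+2\sqrt2$ as $t$ runs through $(0,2)$. For the Fischer–Burmeister function, $\kappa_1\approx4.61$. In particular, for each $t\in(0,2)$ there is a $q$ such that the merit function of the strongly monotone mapping $T(x)=6x+q$ is not w.l.s.c.

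## 6 Weak limits of minimizing sequences

When $f$ is not w.l.s.c., it may still be true that weak limits of sequences with $f(x_n)\to0$ are solutions. We now determine when this happens. Throughout this section, $T(x)=Mx+q$ with $M\in\mathcal L(\mathcal H)$, and $f(x)=\Psi_t(x,T(x))$ with $t\in[0,2)$.

**Lemma 6.1** *Suppose that $x\succ0$ and $T(x)=sJx$ with $s>0$. For every unit vector $u$ orthogonal to $e$ and $x$,*
$$f\big(x+\sqrt{\det x}\ u\big)\le4(\det x)\,\|Mu+su\|^2 .$$

**Proof.** The point $\tilde x=x+\sqrt{\det x}\,u$ lies on $\partial\mathbb K$, so $(\tilde x,sJ\tilde x)\in\mathcal C$. Moreover, $T(\tilde x)-sJ\tilde x=\sqrt{\det x}\,(Mu+su)$. Now apply Lemma 2.2. $\square$

**Theorem 6.1** *A point $x$ is the weak limit of a sequence with $f(x_n)\to0$ if and only if one of the following holds:*

**(i)** *$x$ solves $\mathrm{CP}(\mathbb K,T)$;*

**(ii)** *$x\succ0$ and $T(x)=sJx$ for some $s>0$ with $-s\in\Sigma(M)$.*

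*Consequently, all such weak limits are solutions, for every $q$, if and only if $\Sigma(M)$ contains no negative number.*

**Proof.** In case (i), use a constant sequence. In case (ii), choose unit vectors $u_n\rightharpoonup0$ orthogonal to $e$ and $x$ with $Mu_n+su_n\to0$, and apply Lemma 6.1.

Conversely, let $x_n\rightharpoonup x$ and $f(x_n)\to0$. Then $y_n:=T(x_n)\rightharpoonup y:=T(x)$, and Theorem 3.2 gives $\overline\Psi_t(x,y)=0$. Suppose that (i) fails. By Lemma 2.3, $x\succ0$ and $y=sJx$ for some $s>0$.

Let $w_n:=\Phi_t(x_n,y_n)$, so that $w_n\to0$. From $(w_n+x_n+y_n)^2=Q_t(x_n,y_n)$ we obtain
$$(4-2t)\,x_n\bullet y_n=-2w_n\bullet(x_n+y_n)-w_n^2\to0 .$$
The component of $x_n\bullet y_n$ orthogonal to $e$ is $\mu_nx_n'+\lambda_ny_n'$, where $\lambda_n\to\lambda>0$ and $\mu_n\to s\lambda$. Hence $sx_n'+y_n'\to0=sx'+y'$ strongly. The $e$-components also converge, so
$$(M+sI)(x_n-x)\to0 .$$
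Since $f$ is continuous and $f(x)>0$, we have $\liminf\|x_n-x\|>0$. Normalizing $x_n-x$ shows that $-s\in\Sigma(M)$.

For the last assertion, note that a point satisfying (ii) is not a solution. If $s>0$ and $-s\in\Sigma(M)$, then $x=e$ satisfies (ii) for $q=se-Me$. $\square$

A small merit value is thus a different requirement from solving a finite section of the problem. The next example is an analogue of spectral pollution for Galerkin eigenvalue approximations [10].

**Example 6.1** Let $e,u_1,u_2,\dots$ be an orthonormal basis. Let $Me=e$, let $M$ rotate each plane $\operatorname{span}\{u_{2j-1},u_{2j}\}$ by $2\pi/3$, and take $q=-e/2$. For $h\perp e$,
$$\|Mh-sh\|^2=(1+s+s^2)\|h\|^2 .$$
So $\Sigma(M)=\emptyset$, and all weak limits in Theorem 6.1 are solutions.

Now let $P_n$ be the orthogonal projection onto $\operatorname{span}\{e,u_1,\dots,u_{2n-1}\}$, and let $x_n=e+u_{2n-1}$. Then $P_nT(x_n)=\frac12(e-u_{2n-1})$, so $x_n$ solves the projected SOCCP exactly. Its weak limit $e$ lies on the central path and is not a solution, since $T(e)=e/2$.

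Finally, the failure of weak lower semicontinuity for monotone problems cannot always be removed by changing the merit function while keeping the growth of the natural residual function $\Psi_0$. The following result applies, for instance, to every compact monotone $M$.

**Proposition 6.1** *Suppose that $0\in\Sigma(M)$. Let $\Psi:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $C_1\Psi_0\le\Psi\le C_2\Psi_0$ with constants $C_1,C_2>0$. Then $x\mapsto\Psi(x,Mx+q)$ fails to be w.l.s.c. for some $q$.*

**Proof.** Fix a frame and $s\in(0,1)$. Let
$$x=c_1+sc_2,\qquad y=sJx=s^2c_1+sc_2,\qquad q=y-Mx .$$
Then $\det x=s$. Since $x-y\in\mathbb K$, we have $\Psi_0(x,y)=4\|y\|^2\ge2s^2$.

Choose unit vectors $u_n\rightharpoonup0$ orthogonal to $e$ and $x$ with $Mu_n\to0$, and put $x_n=x+\sqrt s\,u_n$. Weak lower semicontinuity and Lemma 6.1 with $t=0$ would give
$$2C_1s^2\le\Psi(x,y)\le\liminf\Psi(x_n,Mx_n+q)\le4C_2s^3 .$$
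This is false for $s<C_1/(2C_2)$. $\square$

## 7 Conclusions

For the infinite-dimensional second-order cone, smoothing functions and the central path describe exactly the weak limits of $\Phi_t$ and of the complementarity condition. This yields the relaxation of $\Psi_t$, its smoothness threshold $t=1/2$, and exact spectral conditions for affine problems.

Two questions are not settled here. Theorem 5.1 treats all vectors $q$ simultaneously, and for one fixed $q$ a weaker condition may suffice. Also, $\overline\Psi_t$ relaxes $\Psi_t$ in both variables, so for affine $T$ the function $\overline\Psi_t(x,T(x))$ is in general only a lower bound for the relaxation of $f$.
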